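\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\MG}{\mathbb{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Holding the Multipliers: Holonomy in Lossless Discrete-Time Models
for Implicit Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

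\begin{document}
\maketitle

\begin{abstract}
In an implicit port-Hamiltonian system the Lagrange multipliers enter in the same way as the inputs.
Passing both through a zero-order hold gives a discrete-time model that is exactly lossless but violates
the velocity constraints. We study this violation for mechanical systems with compact configuration space.
As the sampling period $h$ tends to zero, its alternating part is carried by parallel transport for a
connection made of two thirds of the normal connection and one third of the flat connection defined by the
constraint gradients. If the holonomy group is bounded, as it is for one constraint or for orthonormal
gradients, the unforced model keeps the violation $\cO(h^2)$ for times $\cO(h^{-2})$. Along a stable periodic
motion with expanding holonomy, and under nondegeneracy conditions, the violation grows from zero to order
one in time $\cO(\log(1/h))$. For every planar $k$-fold pendulum with the usual quadratic constraints,
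$k\ge2$, the holonomy group is all of $SL(k,\RE)$. In an explicit example, the model of a free bead on a
circular hoop reverses its direction of travel for every small $h$.
\end{abstract}

\noindent\textbf{Key words.} port-Hamiltonian systems, implicit systems, sampled-data systems,
hidden constraints, sampling zeros, holonomy

\section{Introduction}

A mechanical system written in redundant coordinates $r$, subject to constraints $g(r)=0$, is driven by a
control force $U(r)u$ and by a constraint force $-G(r)^\top\lambda$, where $G$ is the Jacobian of $g$.
Casta\~nos, Michalska, Gromov and Hayward~\cite{cmgh} construct sampled-data models for such
\emph{implicit} port-Hamiltonian (PH) systems. They hold $u$ constant during each sampling interval and,
following Reich~\cite{reich}, apply $\lambda$ as two impulses at the ends of the interval. The resulting
model is symplectic when $u=0$, and its energy balance is approximate.

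The two forces have the same form, so one may ask what happens when \emph{the multipliers are held too}. A
constant multiplier does no net work on an arc that starts and ends on $\{g=0\}$. The model obtained in this
way is therefore exactly lossless, with the true energy as its storage function. It does not, however,
enforce the \emph{hidden constraints} $G(r)\dot r=0$, and energy may pass from the actual motion into a
spurious normal velocity. Our subject is whether this happens, and how fast.

For systems without ports and with constant inertia, this scheme is due to Brugnano, Gurioli, Iavernaro and
Weinm\"uller~\cite{bgiw}. They prove that it is symmetric, energy conserving and of second order, and that
the hidden constraints are $\cO(h^2)$ on bounded time intervals; see~\cite{abfi} for versions of higher order.
In control terms, the model is the zero dynamics of the sampled system with input $\lambda$ and output $g$.
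The spurious velocity corresponds to the sampling zeros, which tend to the critical value $-1$
\cite{ahs,mnc,yg}. Ascher~\cite{ascher} discovered that such modes of symmetric schemes obey an auxiliary
\emph{ghost} equation, which can be unstable when the original problem is not. Related analyses
are~\cite{ar} for the midpoint rule and~\cite{chl} for multistep methods. To our knowledge, the ghost
dynamics of the held model and its long-time behavior have not been determined.

\subsection*{Contribution}
For mechanical systems with compact configuration space, we identify the ghost equation as parallel transport
for the connection
\[
 \tfrac23\nabla^\perp+\tfrac13\nabla^g .
\]
Here $\nabla^\perp$ is the normal connection of $\{g=0\}$, and $\nabla^g$ is the flat connection for which the
gradients of the $k$ constraints are parallel. We also find the force that the ghost exerts on the motion
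(Theorem~\ref{thm:limit}). Each of the two connections preserves a metric, but their mixture need not, and
its holonomy governs the long-time behavior in the following two cases.
\begin{itemize}
\item If the holonomy group is bounded, the $\cO(h^2)$ estimate of~\cite{bgiw} for the unforced model extends
to times $\cO(h^{-2})$ (Theorem~\ref{thm:bounded}). This always applies when $k=1$, and for any $k$ it can be
arranged by normalizing $g$.
\item Along a stable periodic motion with expanding holonomy, under nondegeneracy conditions, the violation
reaches order one at time $(2/\sigma)\log(1/h)+\cO(1)$, where $\sigma$ is the expansion rate
(Theorem~\ref{thm:break}). This happens with consistent initial data and exact arithmetic.
\end{itemize}
The holonomy group of the planar $k$-fold pendulum, $k\geq2$, is $SL(k,\RE)$ for all masses and lengths
(Theorem~\ref{thm:pend}). As a consequence, the second case occurs for the double pendulum of~\cite{cmgh}
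under a suitable tracking controller.

\subsection*{Paper structure}
Section~\ref{sec:model} defines the model. The connection and the limit system are derived in
\S\,\ref{sec:ghost}. The two long-time theorems are proved in \S\,\ref{sec:long}, and \S\,\ref{sec:hol}
examines which holonomies occur.

\section{Implicit PH systems with held multipliers}\label{sec:model}

\subsection{The continuous-time system}
All data are of class $C^\infty$ on an open set $\Omega\subset\RE^n$. Let
$H(r,p)=\frac12p^\top M(r)^{-1}p+V(r)$ and $g:\Omega\to\RE^k$, and consider
\begin{equation}\label{eq:ph}
 \dot r=\partial_pH,\qquad \dot p=-\partial_rH-G(r)^\top\lambda+U(r)u,\qquad y=U(r)^\top\dot r ,
\end{equation}
together with the constraint $g(r)=0$. The following assumption is in force throughout.

\begin{assumption}
The matrix $M(r)$ is symmetric and positive definite, $G$ has rank $k$ on $\Omega$, and the configuration
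space $\MG:=g^{-1}(0)$ is compact and connected.
\end{assumption}

Let $\langle\cdot,\cdot\rangle$ be the Riemannian metric $M$ and let $\nabla$ be its Levi-Civita connection,
which is the ordinary derivative when $M$ is constant. Write $N:=M^{-1}G^\top$, with columns
$N^i=\grad g^i$, and $F:=M^{-1}(Uu-\partial_rV)$. Then~\eqref{eq:ph} reads $\nabla_t\dot r=F-N\lambda$.
For a vector $\xi$, define the $k\times k$ matrices
\[
 W_{ij}:=\langle N^i,N^j\rangle,\qquad
 B(\xi)_{ij}:=\langle\nabla_\xi N^i,N^j\rangle=\nabla^2g^i(\xi,N^j).
\]
They satisfy
\begin{equation}\label{eq:dW}
 \rd W(\xi)=B(\xi)+B(\xi)^\top .
\end{equation}
Along any solution of~\eqref{eq:ph}, constrained or not, the function $f:=G\dot r$ obeys
\begin{equation}\label{eq:fdot}
 \dot f=W\big(\Lambda(r,\dot r,u)-\lambda\big),\qquad
 \Lambda(r,w,u):=W^{-1}\big(\nabla^2g(w,w)+GF\big).
\end{equation}
The constrained system is obtained by setting $\lambda=\Lambda$. We write it as $\dot z=X(z,u)$, with
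$z=(r,v)\in T\MG$. We denote by $\ell(z,u)\in\RE^k$ the derivative of $\Lambda(\cdot,u)$ along $X(\cdot,u)$,
that is, the rate of change of the multiplier when the input is frozen.

\subsection{The held model}
A state of the model is a point $r\in\MG$ with an arbitrary velocity, which we decompose as
\[
 \dot r=v+N(r)a,\qquad v\in T_r\MG,\quad a\in\RE^k .
\]
In the coordinates $x=(z,a)\in T\MG\times\RE^k$ we have
\begin{equation}\label{eq:energy}
 f=Wa,\qquad H=\tfrac12\langle v,v\rangle+V(r)+\tfrac12a^\top Wa .
\end{equation}
Thus $a$ measures the violation of the hidden constraints. Let $R(z,a):=(z,-a)$ and $t_\alpha:=\alpha h$.

\begin{definition}
Given $x_\alpha$ and $u_\alpha$, solve~\eqref{eq:ph} for a time $h$ with $u\equiv u_\alpha$ and with a constant
$\lambda$, chosen so that the final position lies on $\MG$. The final state is
$x_{\alpha+1}=\Psi_{h,u_\alpha}(x_\alpha)$, and the output $\bar y_\alpha$ is the mean of $y$ over the step.
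We call this system the \emph{held model}.
\end{definition}

All $\cO$-terms below are uniform on compact sets of states and inputs, and sums on manifolds are read in
local coordinates. The next statement adapts the basic facts of~\cite{bgiw} to our setting. The use of the
mean output to retain passivity is standard~\cite{cf}.

\begin{proposition}\label{prop:model}
On any compact set of states and inputs, and for small $|h|\neq0$, there is a unique admissible $\lambda$ with
$h\lambda$ near $2a$. With this choice, $\Psi_{h,u}(x)$ extends smoothly to $h=0$, and
\[
 \Psi_{0,u}=R,\qquad \Psi_{-h,u}=\Psi_{h,u}^{-1},\qquad
 H(x_{\alpha+1})-H(x_\alpha)=h\,u_\alpha^\top\bar y_\alpha .
\]
\end{proposition}

\begin{proof}
Put $t=h\tau$, $\mu=h\lambda$ and $w=\dot r$, and let a prime denote $\rd/\rd\tau$. A step is a solution of
\begin{equation}\label{eq:scaled}
 r'=hw,\qquad w'=-N\mu+h\big(F-\Gamma(w,w)\big),\qquad \int_0^1f\,\rd\tau=0,
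\end{equation}
where $\Gamma$ collects the Christoffel symbols. The integral equals $g(r(1))/h$. Problem~\eqref{eq:scaled}
is smooth at $h=0$, where the integral is $W(a-\mu/2)$. The implicit function theorem gives a smooth solution
$\mu=2a+\cO(h)$, with
\begin{equation}\label{eq:w0}
 w(\tau)=v+(1-2\tau)Na+\cO(h).
\end{equation}
Hence $\Psi_{0,u}=R$. The substitution $\tau\mapsto1-\tau$ produces a solution with parameters $(-h,-\mu)$, so
symmetry follows from uniqueness. The energy balance follows by integrating
$\dot H=u^\top y-\frac{\rd}{\rd t}(\lambda^\top g)$.
\end{proof}

The level sets of $H$ in $T\MG\times\RE^k$ are compact. For $u\equiv0$ and small $h$, the model is therefore
defined for all time.

\subsubsection*{Example: Planar pendulums}
Take masses $m_1,\dots,m_k$ at points $r^1,\dots,r^k\in\RE^2$ under uniform gravity, put $r^0=0$, and let
\begin{equation}\label{eq:pend}
 g^i(r)=\frac{\|r^i-r^{i-1}\|^2-l_i^2}{2l_i},\qquad i=1,\dots,k .
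\end{equation}
Constant factors in $g^i$ are absorbed by $\lambda$, so $k=2$ is the running example of~\cite{cmgh}. As there,
joint torques correspond to a matrix $U$ that is linear in $r$. For constant $u$ and $\lambda$,
equation~\eqref{eq:ph} is then affine with constant coefficients. A step of the held model amounts to solving
$k$ equations that involve a matrix exponential.

\section{The ghost dynamics}\label{sec:ghost}

\subsection{The hold connection}
The matrix
\begin{equation}\label{eq:A}
 A(r,v):=-\tfrac23\,W^{-1}B(v)^\top
\end{equation}
is linear in $v$, so $\dot a=A(r,\dot r)a$ is the equation of parallel transport for a linear connection on
$\MG\times\RE^k$. Identify this bundle with the normal bundle of $\MG$ through $a\mapsto Na$. Since
$\langle N^j,\nabla_t(Na)\rangle=(W\dot a+B^\top a)_j$, the normal connection is
$\nabla^\perp=\rd+W^{-1}B^\top$. With $\nabla^g:=\rd$, the connection defined by~\eqref{eq:A} is
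$\frac23\nabla^\perp+\frac13\nabla^g$.

\begin{definition}
We call $\frac23\nabla^\perp+\frac13\nabla^g$ the \emph{hold connection}. Along a curve in $\MG$, its transport
$\Pi(t)$ is the solution of $\dot\Pi=A\Pi$, $\Pi(0)=I$. The transport around a closed curve is the
\emph{holonomy} of that curve. The holonomies of the piecewise smooth loops at a base point form the group
$\Hol(g)$.
\end{definition}

\begin{lemma}\label{lem:conn}
\begin{enumerate}
\item[(i)] If $a$ and $\tilde a$ are parallel along a curve, then
$\frac{\rd}{\rd t}(\tilde a^\top Wa)=\frac13\tilde a^\top\dot Wa$.
\item[(ii)] $\Hol(g)\subset SL(k,\RE)$.
\item[(iii)] If $W=\rho W_0$ on $\MG$, with $\rho$ a positive function and $W_0$ constant, then $\Hol(g)$ is
bounded. This holds if $k=1$, and it holds for every $k$ after $g$ is replaced by $W^{-1/2}g$.
\item[(iv)] Along a curve, write $N=OE$, where $O$ is an orthonormal $\nabla^\perp$-parallel normal frame and
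$E(t)\in GL(k,\RE)$. In the variable $\nu=Ea$, the transport equation is $\dot\nu=\frac13\dot EE^{-1}\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from~\eqref{eq:dW} and~\eqref{eq:A}. The same formulas give
$\operatorname{tr}A=-\frac13\frac{\rd}{\rd t}\log\det W$, which implies (ii). In case (iii), item (i) shows
that $\rho^{-1/3}a^\top Wa$ is constant under transport. The gradients of $W^{-1/2}g$ are orthonormal on $\MG$.
For (iv), substitute $W=E^\top E$ and $B^\top=E^\top\dot E$ in~\eqref{eq:A}.
\end{proof}

\subsection{The limit system}
Let $Y(x,u)$ be the vector field on $T\MG\times\RE^k$ given by
\begin{equation}\label{eq:limit}
 \dot r=v,\qquad \nabla^{\MG}_tv=F^{\MG}-\tfrac16\grad_{\MG}\big(a^\top W(r)a\big),\qquad \dot a=A(r,v)a .
\end{equation}
Here $\nabla^\MG$ is the induced connection, $F^\MG$ is the tangential part of $F$, and the gradient is taken
with $a$ fixed. The field $Y$ is invariant under $R$ and reduces to $X$ on $\{a=0\}$.

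\begin{lemma}\label{lem:step}
Let $(z^+,a^+)=\Psi_{h,u}(z,a)$. Then
\[
 (z^+,-a^+)=(z,a)+hY(z,a,u)+\cO(h^2).
\]
If $a=0$, then $a^+=\frac{h^2}{6}\ell(z,u)+\cO(h^3)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:scaled} and~\eqref{eq:w0}, $r^+=r+hv+\cO(h^2)$.

For the tangential velocity, let $\xi$ be a local vector field on $\Omega$ with $G\xi\equiv0$. The multiplier
drops out of the identity
$\langle w,\xi\rangle'=h\big(\langle F,\xi\rangle+\langle w,\nabla_w\xi\rangle\big)$.
The function $1-2\tau$ has mean zero and mean square $1/3$, so~\eqref{eq:w0} gives
\[
 \langle v^+,\xi\rangle-\langle v,\xi\rangle
 =h\Big(\langle F,\xi\rangle+\langle v,\nabla_v\xi\rangle+\tfrac13\langle Na,\nabla_{Na}\xi\rangle\Big)+\cO(h^2).
\]
Differentiating $\langle N^i,\xi\rangle=0$ along $N^j$ yields
$\langle N^i,\nabla_{N^j}\xi\rangle=-B(\xi)_{ij}$. The last term in the parentheses is therefore
$-\frac16a^\top\rd W(\xi)a$. This gives the second equation of~\eqref{eq:limit}.

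For the normal velocity, the condition $\int_0^1f\,\rd\tau=0$ implies
\begin{equation}\label{eq:ends}
 f(1)+f(0)=\int_0^1(2\tau-1)f'\,\rd\tau,\qquad f'=-W\mu+h\big(\nabla^2g(w,w)+GF\big).
\end{equation}
We integrate the first term by parts and use~\eqref{eq:w0} in both terms:
\begin{align*}
 -\int_0^1(2\tau-1)W\mu\,\rd\tau&=-h\int_0^1\tau(1-\tau)\,\rd W(w)\mu\,\rd\tau
   =-\tfrac h3\,\rd W(v)a+\cO(h^2),\\
 h\int_0^1(2\tau-1)\big(\nabla^2g(w,w)+GF\big)\rd\tau&=-\tfrac{2h}3B(v)a+\cO(h^2).
\end{align*}
Also $f(0)=Wa$ and $f(1)=(W+h\,\rd W(v))a^++\cO(h^2)$. Solving for $a^+$ and using~\eqref{eq:dW}, we obtain
\[
 -a^+=a+\tfrac{2h}3W^{-1}\big(B(v)-\rd W(v)\big)a+\cO(h^2)=a+hAa+\cO(h^2).
\]

Finally, let $a=0$. Then $\lambda=\mu/h$ is smooth in $h$, and $f'=hW(\Lambda-\lambda)$ by~\eqref{eq:fdot}.
Since $f(0)=0$ and $f$ has mean zero, $\lambda=\Lambda(z,u)+\cO(h)$. Hence
$(r,w)(\tau)=z+h\tau X+\cO(h^2)$ and $f'=h^2W(\tau\ell+c)+\cO(h^3)$, with $W$ evaluated at the initial point
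and $c$ independent of $\tau$. Now~\eqref{eq:ends} gives $f(1)=\frac{h^2}6W\ell+\cO(h^3)$.
\end{proof}

Let the commands be $u_\alpha=\kappa(t_\alpha,z_\alpha)$, where $\kappa$ is smooth on $\RE\times T\MG$.
This includes smooth open-loop inputs and the case $u\equiv0$.

\begin{theorem}\label{thm:limit}
Let $(z(t),a(t))$, $0\le t\le T$, solve~\eqref{eq:limit} with $u=\kappa(t,z)$, and start the held model at
$(z(0),a(0))$. The following estimates hold uniformly for $t_\alpha\le T$.
\begin{enumerate}
\item[(i)] $z_\alpha=z(t_\alpha)+\cO(h)$ and $(-1)^\alpha a_\alpha=a(t_\alpha)+\cO(h)$.
\item[(ii)] If $a(0)=0$, then $z(t)$ is a motion of the constrained system and, with $\Pi(t)$ and $\ell(t)$
evaluated along it,
\[
 a_\alpha=\frac{h^2}{12}\Big(\ell(t_\alpha)-(-1)^\alpha\,\Pi(t_\alpha)\,\ell(0)\Big)+\cO(h^3).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step} and the smoothness of $\Psi$, a closed-loop step has the form
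\[
 z^+=z+hX+\cO(h|a|^2+h^2),\qquad a^+=-(I+hA)a+h^2\varphi(t,z,h)+\cO(h^2|a|),
\]
where $\varphi$ is smooth and $\varphi(t,z,0)=\frac16\ell(z,\kappa(t,z))$. To remove the forcing term, put
$\dot\varphi:=\partial_t\varphi+X(\varphi)$ and
\[
 \bar a(t,z):=\tfrac{h^2}2\varphi-\tfrac{h^3}4(A\varphi+\dot\varphi)=\tfrac{h^2}{12}\ell+\cO(h^3).
\]
Taylor's formula gives
$\bar a(t+h,z^+)+(I+hA)\bar a(t,z)=h^2\varphi+\cO(h^3|a|^2+h^4)$.
The variable $b_\alpha:=(-1)^\alpha\big(a_\alpha-\bar a(t_\alpha,z_\alpha)\big)$ therefore satisfies
\begin{equation}\label{eq:rec}
\begin{aligned}
 z_{\alpha+1}&=z_\alpha+h\big(X(z_\alpha,u_\alpha)+Q(z_\alpha,b_\alpha)\big)+\cO(h^2),\\
 b_{\alpha+1}&=b_\alpha+hA(z_\alpha)b_\alpha+\cO(h^2|b_\alpha|+h^4),
\end{aligned}
\end{equation}
where $Q$, which is quadratic in its second argument, is the gradient term of~\eqref{eq:limit}. This is Euler's
method for~\eqref{eq:limit} with an error $\cO(h^2)$ per step, and (i) follows from Gronwall's inequality.

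If $a_0=0$, then $b_0=-\frac{h^2}{12}\ell(0)+\cO(h^3)$, and~\eqref{eq:rec} shows that $b_\alpha/h^2$ stays
bounded. By (i), this sequence follows Euler's method for $\dot b=A(z(t))b$, again with an error $\cO(h^2)$ per
step. This proves (ii).
\end{proof}

\begin{remark}
For $k=1$, transport gives $a=\mathrm{const}\cdot W^{-1/3}$, and~\eqref{eq:limit} is the constrained system with
potential $V+cW^{1/3}$. This is the sampled analogue of the potential $V+cW^{1/2}$ that appears when the
constraint is realized by a stiff spring~\cite{ru}.
\end{remark}

\section{Long-time behavior}\label{sec:long}

\subsection{Bounded holonomy}
We first adapt the usual backward error analysis of symmetric methods \cite[Chapter~IX]{hlw} to a map that is
close to $R$ rather than to the identity. We write $\exp(Z)$ for the time-one flow of $Z$.

\begin{lemma}\label{lem:nf}
There are an $R$-invariant vector field $Y_2(\cdot,u)$ and changes of coordinates $\chi_{h,u}=\id+\cO(h^2)$,
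smooth in all arguments, such that
\[
 \chi_{h,u}^{-1}\circ\Psi_{h,u}\circ\chi_{h,u}=R\circ\exp(hY+h^3Y_2)+\cO(h^5).
\]
\end{lemma}

\begin{proof}
Treat $u$ as a parameter. Suppose that a smooth family with $\Psi_{-h}=\Psi_h^{-1}$ satisfies
$\Psi_h=R\circ\exp(Z_h)+\cO(h^j)$, where $Z_h$ is $R$-invariant and is an odd polynomial in $h$. By
Lemma~\ref{lem:step}, this holds for $j=2$ and $Z_h=hY$. There is then a vector field $D$ with
$\Psi_h=R\circ\exp(Z_h+h^jD)+\cO(h^{j+1})$. The terms of order $h^j$ in $\Psi_{-h}\circ\Psi_h=\id$ give
\[
 D+(-1)^jR_*D=0 .
\]
If $j$ is odd, $D$ is $R$-invariant and we add $h^jD$ to $Z_h$. If $j$ is even, then $R_*D=-D$, and
$\chi=\exp(-h^jD/2)$ satisfies $\chi^{-1}\circ R=R\circ\chi$. Hence
$\chi^{-1}\circ\Psi_h\circ\chi=R\circ\exp(Z_h)+\cO(h^{j+1})$. The conjugated family is still symmetric, because
$\chi$ is even in $h$. Apply this step for $j=2,3,4$.
\end{proof}

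\begin{theorem}\label{thm:bounded}
Suppose that $\Hol(g)$ is bounded. For every compact set of states and inputs there are $C,h_0>0$ with the
following property. If $0<h\le h_0$ and $a_0=0$, then, for any input sequence and for as long as
$(x_\alpha,u_\alpha)$ stays in that set,
\[
 |a_\alpha|\le Ch^2\Big(1+\sum_{j<\alpha}|u_{j+1}-u_j|\Big)e^{Ch^2t_\alpha}.
\]
In particular, for $u\equiv0$ the hidden constraints are $\cO(h^2)$ for $t_\alpha\le h^{-2}$.
\end{theorem}

\begin{proof}
The closure of $\Hol(g)$ in $SL(k,\RE)$ is a compact group, so it preserves an inner product. Transporting
this inner product gives a smooth parallel metric $\|\cdot\|_r$ on $\MG\times\RE^k$. The function
$\mathcal I(x):=\|a\|_r$ is locally Lipschitz, and it satisfies $\mathcal I\circ R=\mathcal I$ and
$Y(\mathcal I^2)=0$. Since $Y_2$ is $R$-invariant, its $a$-component vanishes at $a=0$, so
$|Y_2(\mathcal I^2)|\le C\mathcal I^2$. The map $R\circ\exp(hY+h^3Y_2)$ thus multiplies $\mathcal I$ by at most
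$1+Ch^3$.

Let $\mathcal I_\alpha:=\mathcal I(\chi_{h,u_\alpha}^{-1}(x_\alpha))$. Using Lemma~\ref{lem:nf} and
$\chi_{h,u_{\alpha+1}}^{-1}\circ\chi_{h,u_\alpha}=\id+\cO(h^2|u_{\alpha+1}-u_\alpha|)$, we obtain
\[
 \mathcal I_{\alpha+1}\le(1+Ch^3)\,\mathcal I_\alpha+Ch^5+Ch^2|u_{\alpha+1}-u_\alpha|,
 \qquad \mathcal I_0\le Ch^2 .
\]
The result follows by iteration, since $\sum_{j<\alpha}(1+Ch^3)^jCh^5\le h^2e^{Ch^2t_\alpha}$ and
$|a_\alpha|\le C(\mathcal I_\alpha+h^2)$. For $u\equiv0$, the state stays in a compact energy level.
\end{proof}

\subsection{Expanding holonomy}
Let $\kappa$ be $T$-periodic in $t$, possibly zero. Let $z_*(t)$ be a $T$-periodic solution of the constrained
system $\dot z=X(z,\kappa(t,z))$, and evaluate $\Pi(t)$ and $\ell(t)$ along it. Consider the following
conditions.
\begin{enumerate}
\item[(a)] The holonomy $\Pi(T)$ has spectral radius $e^{\sigma T}>1$, and its eigenvalues of that modulus are
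semisimple.
\item[(b)] The spectral projection of $\ell(0)$ onto the corresponding eigenspaces is nonzero.
\item[(c)] The Floquet multipliers of $z_*$ have modulus less than $e^{\sigma T/2}$.
\end{enumerate}
Condition (c) holds whenever no Floquet multiplier lies outside the unit circle.

\begin{theorem}\label{thm:break}
Assume \textup{(a)--(c)}, start the held model at $(z_*(0),0)$, and put $\eta(t):=h^2e^{\sigma t}$. There are
$\eta_0,\gamma,C>0$ such that, for small $h$ and for as long as $\eta=\eta(t_\alpha)\le\eta_0$,
\begin{equation}\label{eq:break}
\begin{aligned}
 \dist\big(z_\alpha,z_*(t_\alpha)\big)&\le C(\eta^2+h^\gamma),\\
 \Big|(-1)^\alpha a_\alpha+\frac{h^2}{12}\Pi(t_\alpha)\ell(0)\Big|&\le C\eta\,(\eta^2+h^\gamma)+Ch^2 .
\end{aligned}
\end{equation}
For every sufficiently small fixed $\delta>0$, the first sampling instant at which $|a_\alpha|\ge\delta$ is
\[
 \frac2\sigma\log\frac1h+\cO(1)\qquad\text{as }h\to0 .
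\]
\end{theorem}

\begin{proof}
The manifold $T\MG$ is orientable, so there is a smooth $T$-periodic family of charts centered at $z_*(t)$. Let
$e_\alpha$ be the coordinate of $z_\alpha$ in the chart at time $t_\alpha$. Interpolate $e_\alpha$ and the
variable $b_\alpha$ of~\eqref{eq:rec} linearly in time. While $e$ and $b$ stay in a fixed small ball,
\eqref{eq:rec} gives, between sampling instants,
\begin{equation}\label{eq:eb}
 \dot e=L(t)e+\cO(|e|^2+|b|^2+h),\qquad
 \dot b=A(z_*(t))b+\cO\big((|e|+h)|b|+h^3\big).
\end{equation}
Here $L(t)$ is the linearization of the constrained closed loop, and the constants are independent of $t$ by
periodicity. The initial values are $e(0)=0$ and $b(0)=-\frac{h^2}{12}\ell(0)+\cO(h^3)$.

By (c), the transition matrix of $L$ from time $s$ to time $t\geq s$ is $\cO(e^{\beta(t-s)})$ for some
$\beta\in(0,\sigma/2)$. By (a), $\Pi(t)\Pi(s)^{-1}=\cO(e^{\sigma(t-s)})$. By (a) and (b), the function
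$b_*(t):=-\frac{h^2}{12}\Pi(t)\ell(0)$ satisfies
\begin{equation}\label{eq:bstar}
 c\,\eta(t)\le|b_*(t)|\le\tfrac12K\eta(t),\qquad t\geq0,
\end{equation}
for some $c,K>0$. Put $\varepsilon(t):=\eta(t)^2+he^{\beta t}$ and $\gamma:=1-2\beta/\sigma>0$. Then
\[
 h\le\varepsilon(s)\le e^{-\beta(t-s)}\varepsilon(t)\quad\text{for }0\le s\le t,\qquad
 \varepsilon\le\eta^2+h^\gamma\quad\text{when }\eta\le1 .
\]

Suppose that $|b|\le K\eta$ and $|e|\le K'\varepsilon$ on $[0,t]$. Variation of constants in~\eqref{eq:eb} yields
\begin{equation}\label{eq:boot}
\begin{aligned}
 |e(t)|&\le C_0\big(1+K^2+K'^2\varepsilon(t)\big)\,\varepsilon(t),\\
 |b(t)-b_*(t)|&\le C_0\,(1+K+KK')\,\varepsilon(t)\,\eta(t),
\end{aligned}
\end{equation}
with $C_0$ independent of $h$, $t$ and $K'$. Take $K':=2C_0(1+K^2)$. If $\eta_0$ and $h$ are small and
$\eta(t)\le\eta_0$, the assumed bounds keep $e$ and $b$ inside the ball, and \eqref{eq:bstar}
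and~\eqref{eq:boot} improve both bounds strictly. They hold strictly at $t=0$, so by continuity they hold
whenever $\eta\le\eta_0$. Since $(-1)^\alpha a_\alpha=b_\alpha+\cO(h^2)$, this proves~\eqref{eq:break}.

After decreasing $\eta_0$, we have $\frac c2\eta-Ch^2\le|a_\alpha|\le K\eta+Ch^2$ in the same range. For
$\delta<c\eta_0/4$ and small $h$, the level $\delta$ is therefore first reached when $\eta(t_\alpha)$ lies
between two positive constants. Taking logarithms gives the last assertion.
\end{proof}

When $u\equiv0$, the total energy~\eqref{eq:energy} is constant. By the time given in the theorem, the
tangential motion has thus lost an amount of energy that does not tend to zero with $h$.

\begin{remark}
Theorems~\ref{thm:limit} and~\ref{thm:break} remain true if the equations for $(r,\dot r)$ are advanced by one
step of a Runge--Kutta method of order at least four, instead of exactly. To see this, expand the solution
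of~\eqref{eq:scaled} at fixed $\mu$ as $r_0+hr_1+h^2r_2+\cdots$ and $w_0+hw_1+\cdots$. Give $w_0,r_1,w_1,r_2$
the weights $1,2,3,4$. They solve a polynomial system in which each right-hand side has lower weight than its
unknown. The elementary differentials of order above four vanish, so the method integrates this system exactly,
and $\Psi$ changes by $\cO(h^2)$. At $a=0$ the multiplier is bounded, and the local error $\cO(h^5)$ changes
$\Psi$ by $\cO(h^4)$. Hence Lemma~\ref{lem:step} still holds, and the two proofs use only that lemma and the
smoothness of $\Psi$.
\end{remark}

\subsubsection*{Example: A bead that turns back}
Consider a unit mass on the unit circle in $\RE^3$, with $V=0$ and $u=0$. In cylindrical coordinates
$(\varrho,\theta,\zeta)$, describe the circle by
\[
 g=E(\theta)^\top\begin{pmatrix}\varrho-1\\ \zeta\end{pmatrix},\quad
 E(\theta)=e^{\theta J}\Delta\,e^{\theta J},\quad
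 \Delta=\diag(2+\sqrt3,\,1),\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Let $\omega$ be the tangential velocity, and start at $\theta=0$, $\omega=1$, $a=0$. The true bead has
$\omega\equiv1$.

\begin{proposition}
Let $t_h:=\sqrt3\,\log\big(4\sqrt2\,(3+\sqrt3)/h^2\big)$. As $h\to0$, the held model satisfies
\[
 \omega_\alpha=-\tanh\frac{t_\alpha-t_h}{\sqrt3}+o(1),
\]
uniformly for $t_\alpha-t_h$ in any bounded interval.
\end{proposition}

\begin{proof}
The radial and vertical unit vectors form a $\nabla^\perp$-parallel frame $O$, and $N=OE$ on the circle. Put
$q:=\Delta e^{\theta J}a$ and $\sigma:=1/\sqrt3$. Lemma~\ref{lem:conn}(iv) gives
$\dot q=\frac\omega3(\Delta J\Delta^{-1}-2J)q$. Since $a^\top Wa=|q|^2$, we also have
$\dot\omega=-\frac13q^\top\Delta J\Delta^{-1}q$. The limit system is therefore
\begin{equation}\label{eq:euler}
 \dot q_1=-\sigma\omega q_2,\qquad \dot q_2=-\sigma\omega q_1,\qquad \dot\omega=2\sigma q_1q_2 .
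\end{equation}
These equations have the form of Euler's rigid body equations, with the true motion playing the role of
rotation about the intermediate axis. They conserve $\omega^2+|q|^2$ and $q_1^2-q_2^2$.

Along the true motion, the holonomy has eigenvalues $e^{2\pi\sigma}$ and $e^{-2\pi\sigma}$, with eigenvectors
$q=(-1,1)$ and $q=(1,1)$. Both Floquet multipliers equal $1$. The Lagrange multiplier is $E^{-1}(1,0)^\top$, so
the $q$-coordinate of $\ell(0)$ is $-(J+\Delta J\Delta^{-1})(1,0)^\top=-(0,3-\sqrt3)^\top$. Thus (a)--(c) hold.

Define $q_\alpha$ from $(-1)^\alpha a_\alpha$ and shift time by $t_h$. The energy level is compact, so by
Theorem~\ref{thm:limit}(i) every sequence $h\to0$ has a subsequence along which $(\omega_\alpha,q_\alpha)$
converges locally uniformly to a solution of~\eqref{eq:euler} on the unit sphere. By~\eqref{eq:break} and the
choice of $t_h$, this solution satisfies
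\[
 \omega\to1,\qquad q=\sqrt2\,e^{\sigma t}(-1,1)+\cO(e^{3\sigma t})\qquad\text{as }t\to-\infty .
\]
It follows that $q_1\equiv-q_2$ and $\dot\omega=-\sigma(1-\omega^2)$. The only such solution with
$|q|\sim2e^{\sigma t}$ has $|q|=1/\cosh\sigma t$ and $\omega=-\tanh\sigma t$. All subsequences thus have the
same limit.
\end{proof}

Dividing $h$ by ten increases $t_h$ by the duration of about $1.27$ revolutions. On the other hand,
Theorem~\ref{thm:bounded} applies to the same bead when it is described by $g=(\varrho-1,\zeta)$.

\section{The holonomy of an implicit representation}\label{sec:hol}

\subsection{Changing the defining map}
If $P:\Omega\to GL(k,\RE)$ is smooth, then $g$ and $P^\top g$ define the same mechanical system. By
Lemma~\ref{lem:conn}(iii), one choice of $P$ makes the holonomy bounded. Other choices make it arbitrary.

\begin{proposition}\label{prop:any}
Let $k\ge2$. Consider a smooth closed curve in $\MG$ that passes exactly once, and with nonzero velocity,
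through some point other than its base point. For every $\Theta\in SL(k,\RE)$ there is a $P$, equal to $I$
outside a small neighborhood of that point, such that the holonomy of the curve for $P^\top g$ is $\Theta$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of transports of $\dot\nu=\frac13\dot EE^{-1}\nu$ along contractible loops $E$ in
$GL(k,\RE)$ based at $I$. These transports have determinant one. Loops can be concatenated, reversed and
conjugated, so $\mathcal N$ is a normal subgroup of $SL(k,\RE)$. Let $J$ generate the rotations in the first two
coordinates. For $S\in SL(k,\RE)$, the loops $Se^{2\pi sJ}S^{-1}$ and $e^{2\pi sJ}$, $0\le s\le1$, are homotopic.
Hence $\mathcal N$ contains all the commutators $Se^{2\pi J/3}S^{-1}e^{-2\pi J/3}$. These form a connected set
with more than one point. Every proper normal subgroup of $SL(k,\RE)$ lies in its finite center, so
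$\mathcal N=SL(k,\RE)$.

On a short arc around the given point, write $N=OE_0$ as in Lemma~\ref{lem:conn}(iv). Reparametrize $E_0$ so that
it is constant on a subinterval, which does not change the transport across the arc. On that subinterval,
multiply it on the left by a contractible loop that is constant near its ends, and call the result $E$. This
inserts an arbitrary element of $\mathcal N$ into the product that defines the holonomy, so the holonomy can be
made equal to $\Theta$. The path $P=E_0^{-1}E$ is a contractible loop, equal to $I$ near the ends of the arc. A
contraction of this loop extends $P$ to a thin tube around the arc, with $P=I$ outside the tube and on the rest
of the curve. On $\MG$, the gradient matrix of $P^\top g$ is $NP$, which equals $OE$ on the arc.
\end{proof}

\subsection{Planar pendulums (continued)}
No special choice of $g$ is needed to obtain a large holonomy group.

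\begin{theorem}\label{thm:pend}
For the constraints~\eqref{eq:pend}, with $k\ge2$ and any positive masses and lengths, $\Hol(g)=SL(k,\RE)$.
\end{theorem}

\begin{proof}
We use the Ambrose--Singer theorem \cite[Chapter~II, Theorem~8.1]{kn}: the Lie algebra $\mathfrak h$ of the
holonomy group is spanned by the curvature operators at all points, transported to the base point.

Let $\theta_i$ be the angle of the $i$th bar with a fixed axis, and take $\theta=0$ as base point. Direct
computation gives
\[
 W_{ij}=c_{ij}\cos(\theta_i-\theta_j),\qquad (B^\top)_{ij}=c_{ij}\sin(\theta_i-\theta_j)\,\rd\theta_j ,
\]
where $(c_{ij})$ is constant, symmetric and tridiagonal, with $c_{i,i+1}=-1/m_i$.

At a collinear configuration, where every $\theta_i$ is $0$ or $\pi$, we have $B^\top=0$ and
$(\rd B^\top)_{ij}=W_{ij}\,\rd\theta_i\wedge\rd\theta_j$. The curvature there is $\frac23W^{-1}\rd B^\top$. Its
value on $(\partial_{\theta_i},\partial_{\theta_{i+1}})$ is a nonzero multiple of
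\[
 W^{-1}(\be_i\be_{i+1}^\top-\be_{i+1}\be_i^\top)=n_i\wedge n_{i+1}.
\]
Here $\be_i$ is the standard basis, $n_i:=W^{-1}\be_i$, and $n\wedge n':=(nn'^\top-n'n^\top)W$.
These operators generate the orthogonal algebra $\mathfrak{so}(W)$. Indeed, suppose that they generate the
rotations of $\mathcal V=\operatorname{span}(n_1,\dots,n_i)$, which is clear for $i=2$. Subtracting one of these
rotations from $n_i\wedge n_{i+1}$ gives $n_i\wedge n'$, where $n'\neq0$ is the part of $n_{i+1}$ that is
$W$-orthogonal to $\mathcal V$. Brackets with the rotations of $\mathcal V$ then give all of
$\mathcal V\wedge n'$, which completes the induction.

Now move $\theta_k$ from $0$ to $\pi$ with the other angles at zero, and let $\Pi$ be the transport. Let $W_0$
and $W_\pi$ be the values of $W$ at the two ends, both of which are collinear. Then $\mathfrak h$ contains
$\mathfrak{so}(W_0)$ and $\mathfrak{so}(\hat W)$, where $\hat W:=\Pi^\top W_\pi\Pi$. Along this path only the
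last column of $B^\top$ is nonzero. Hence $\be_{k-1}$ is parallel, and the last component of the parallel vector
$a$ with $a(0)=\be_k$ solves a scalar linear equation, so $a_k>0$. By Lemma~\ref{lem:conn}(i),
\[
 \frac{\rd}{\rd\theta_k}\big(\be_{k-1}^\top Wa\big)=-\tfrac13c_{k-1,k}\,a_k\sin\theta_k>0,\qquad 0<\theta_k<\pi .
\]
Thus $\hat W$ and $W_0$ have the same $(k-1,k-1)$ entry but different $(k-1,k)$ entries. They are not
proportional, so their orthogonal algebras are different.

The algebra $\mathfrak{so}(k)$ is maximal in $\mathfrak{sl}(k,\RE)$, because it acts irreducibly on the real
traceless symmetric matrices. Therefore $\mathfrak h=\mathfrak{sl}(k,\RE)$. The result follows from
Lemma~\ref{lem:conn}(ii) and the connectedness of $SL(k,\RE)$.
\end{proof}

\begin{corollary}
Let $k\ge2$ and let the pendulum have a torque input at every joint. There is a smooth time-periodic feedback
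with an exponentially stable periodic motion that satisfies \textup{(a)--(c)}. Started on this motion, the held
model violates the hidden constraints by a fixed amount within time $\cO(\log(1/h))$.
\end{corollary}

\begin{proof}
We first find a state with $\ell\neq0$. We have $\Lambda=W^{-1}(d+GF)$ with $d_i=l_i\dot\theta_i^2$. The function
$W\ell$ is a polynomial in $\dot\theta$ whose cubic part is $\dot d-\dot WW^{-1}d$, computed along the
force-free motion. Take consecutive bars perpendicular, so that $W$ is diagonal, and take $\dot\theta=\be_k$.
Component $k-1$ of the cubic part is then $-\dot W_{k-1,k}\,l_k/W_{kk}\neq0$. Hence $\ell(z_0,0)\neq0$ for
some $z_0$.

Choose a smooth closed curve $\theta_*$ in $\MG$ that agrees near $t=0$ with the unforced motion through $z_0$
and is at rest during some later interval. By Theorem~\ref{thm:pend}, inserting a loop during that interval
produces any prescribed holonomy. Corners are removed by reparametrization. Prescribe a diagonalizable holonomy
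with eigenvalue $2$ on $\ell(z_0,0)$ and all other eigenvalues equal to $2^{-1/(k-1)}$. Then (a) and (b) hold.

The system is fully actuated, so a smooth periodic feedback imposes
\[
 \ddot\theta_i=\ddot\theta_{*i}-2(\dot\theta_i-\dot\theta_{*i})-\sin(\theta_i-\theta_{*i}),\qquad i=1,\dots,k .
\]
This feedback vanishes at $(0,z_0)$, so $\ell(0)=\ell(z_0,0)$. All Floquet multipliers of $\theta_*$ equal
$e^{-T}$, which gives (c). Apply Theorem~\ref{thm:break}.
\end{proof}

\section{Conclusions}

Holding the multipliers gives a sampled-data model with an exact energy balance, but this balance does not keep
the energy in the physical motion. The exchange with the normal velocity is governed by the connection
$\frac23\nabla^\perp+\frac13\nabla^g$, which depends on the equations chosen for the constraints and not only
on the mechanical system. The normalization $g\mapsto W^{-1/2}g$ always makes its holonomy bounded, although
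for pendulums it gives up the linearity of the step.

The two long-time theorems do not cover every motion. An unbounded holonomy group does not by itself make a
given motion unstable, and for the pendulum with constraints~\eqref{eq:pend} we have proved breakdown only
along driven motions. We have not treated multipliers that are polynomial over each step, as in~\cite{abfi}.

\begin{thebibliography}{99}

\bibitem{abfi} P.~Amodio, L.~Brugnano, G.~Frasca-Caccia and F.~Iavernaro,
\emph{Arbitrarily high-order energy-conserving methods for Hamiltonian problems with quadratic holonomic
constraints}, arXiv:2203.03275 (2022).

\bibitem{ascher} U.~Ascher, \emph{On symmetric schemes and differential-algebraic equations},
SIAM J. Sci. Statist. Comput., 10 (1989), pp.~937--949.

\bibitem{ar} U.~Ascher and S.~Reich, \emph{The midpoint scheme and variants for Hamiltonian systems:
advantages and pitfalls}, SIAM J. Sci. Comput., 21 (1999), pp.~1045--1065.

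\bibitem{ahs} K.~J. \AA str\"om, P.~Hagander and J.~Sternby, \emph{Zeros of sampled systems},
Automatica, 20 (1984), pp.~31--38.

\bibitem{bgiw} L.~Brugnano, G.~Gurioli, F.~Iavernaro and E.~B. Weinm\"uller,
\emph{Line integral solution of Hamiltonian systems with holonomic constraints},
Appl. Numer. Math., 127 (2018), pp.~56--77; arXiv:1704.08128.

\bibitem{cmgh} F.~Casta\~nos, H.~Michalska, D.~Gromov and V.~Hayward,
\emph{Discrete-time models for implicit port-Hamiltonian systems}, arXiv:1501.05097 (2015).

\bibitem{chl} P.~Console, E.~Hairer and C.~Lubich,
\emph{Symmetric multistep methods for constrained Hamiltonian systems},
Numer. Math., 124 (2013), pp.~517--539.

\bibitem{cf} R.~Costa-Castell\'o and E.~Fossas, \emph{On preserving passivity in sampled-data linear systems},
Eur. J. Control, 13 (2007), pp.~583--590.

\bibitem{hlw} E.~Hairer, C.~Lubich and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed.,
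Springer, Berlin, 2006.

\bibitem{kn} S.~Kobayashi and K.~Nomizu, \emph{Foundations of Differential Geometry}, Vol.~I,
Interscience, New York, 1963.

\bibitem{mnc} S.~Monaco and D.~Normand-Cyrot, \emph{Zero dynamics of sampled nonlinear systems},
Systems Control Lett., 11 (1988), pp.~229--234.

\bibitem{reich} S.~Reich, \emph{Symplectic integration of constrained Hamiltonian systems by composition
methods}, SIAM J. Numer. Anal., 33 (1996), pp.~475--491.

\bibitem{ru} H.~Rubin and P.~Ungar, \emph{Motion under a strong constraining force},
Comm. Pure Appl. Math., 10 (1957), pp.~65--87.

\bibitem{yg} J.~I. Yuz and G.~C. Goodwin, \emph{On sampled-data models for nonlinear systems},
IEEE Trans. Automat. Control, 50 (2005), pp.~1477--1489.

\end{thebibliography}

\end{document}
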